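# Uncovering the Causal Graph of an Observational Study When Mechanisms Vary Freely Across Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Demirel et al. (2025) tell several bias mechanisms apart by comparing an observational study with a randomized trial, assuming that conditional probabilities are drawn independently in each covariate stratum. They set aside recovery of the exact causal graph and leave measurement bias open. We address both problems without a trial. We allow any number of binary variables, a selection indicator, and finite-valued hidden variables with no observed parents. We assume that the conditional probabilities are bounded away from 0 and 1, that each varies across strata, and that every combination of their extreme values is approached. They may otherwise depend on each other arbitrarily. If variables are recorded correctly, closed-form signals identify every edge among them and every observed parent of selection. If the joint density of the probabilities is positive and continuous at the extremes, the study identifies these edges, which variables have hidden parents, and which are misclassified. This second result covers nondifferential errors, below an explicit bound, in non-isolated variables. With a single hidden variable, it gives the whole graph. We also obtain a uniformly consistent estimator on compact model classes, and we remove collider bias when selection has no hidden parent and varies independently of the other mechanisms.

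## 1 Introduction

An estimate from health records can be wrong for several reasons. Treatment and outcome may share a hidden cause. Entry into the cohort may depend on a hidden variable, or on the treatment and outcome themselves. A variable may be recorded incorrectly. Each problem calls for a different repair, and one study can have all of them.

Demirel, Hussain, De Bartolomeis and Sontag [1] propose to find the cause by studying how the data vary across patient types. In their model, each conditional probability is drawn independently for each covariate stratum. They estimate the bias of the observational study (OS) from a randomized controlled trial (RCT), and show that its covariances with the conditional variances of selection, treatment and outcome separate a short list of mechanisms. Their theory has one binary hidden variable and treats one mechanism at a time. They regard the exact graph as possibly out of reach, and they name measurement bias as an open direction.

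Work on structure learning supports this caution (Appendix B has a longer review). From a single distribution, conditional independences determine a graph with hidden variables and selection only up to an equivalence class [2]. With many environments, independent mechanisms identify the graph if nothing is hidden [3], and dependence between observed mechanisms signals confounding or selection [4, 5]. Independence is a strong requirement for strata of patients, since frailty alone can move treatment, dropout and outcome together.

We use a different feature of the model in [1]: each probability has its own range, and that range stops short of 0 and 1. Consider the strata in which some observed pattern is as frequent as it can be. There, every probability that contributes to the pattern is at an end of its range, for every value of the hidden variables. These strata hold some mechanisms fixed and leave the others free, much as an experiment would. We show that this is enough to read off the graph.

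**Contributions** We describe one model for binary variables that contains hidden causes, collider selection and misclassification (Section 3). We replace independence of the mechanisms by a condition on their joint range (Section 4.1). For correctly recorded variables, we give signals that identify every observed edge, including those into selection, whatever the hidden confounding (Theorem 1). Under a density condition at the extremes and a bound on error rates, we also identify the variables that have hidden parents or are misclassified (Theorem 2). Neither theorem has an exceptional set of parameter values. With several hidden variables, we show that whether a hidden parent is shared is not identified in general (Proposition 1). Finally, under further stated conditions, we correct collider bias (Theorem 3) and estimate the structure with exponentially small error probability (Theorem 4).

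## 2 Notation and Background

Let $X$ denote the baseline covariates. We call each value $x$ a *stratum*. Let $V=(V_1,\dots,V_n)$ be binary variables, such as treatments, intermediate events and outcomes, whose causal order is unknown. Let $\widetilde V$ be their recorded values and $S$ the indicator of selection into the cohort. As in [1], we see $X$ and $S$ for all patients and $\widetilde V$ when $S=1$.

We call $v\in\{0,1\}^n$ a *cell*. The observable summary of a stratum is a vector $q$. One coordinate, $q(*)$, is the relative size of the stratum, and the others are

$$q(v)=q(*)\,P(\widetilde V=v,\ S=1\mid X=x).$$

For $V=(A,Y)$, these probabilities are equivalent to the usual nuisance functions: the selection probability, the propensity score and the two outcome regressions.

Following [1], we treat strata as draws from a population, so that $q$ is random. A feature is *identified* if any two models that satisfy the stated assumptions and give the same law of $q$ agree on it. No RCT data are used.

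## 3 A Common Model for Causal Biases

Let $G$ be a directed acyclic graph on $\{1,\dots,n,S\}$ in which $S$ has no children. We write $\mathrm{pa}(\ell)$ for the parents of node $\ell$ in $G$, and $\deg(\ell)$ for its number of children.

### 3.1 Category 1: Hidden Causes

Let $U$ take values in a finite set $\mathcal U$ of unknown size. Each node $\ell$ responds to $U$ through an unknown partition $\mathcal C_\ell$ of $\mathcal U$ into $k_\ell$ classes. Its *table entries* in a stratum are

$$\theta_{\ell,b,c}=P(\text{node }\ell\text{ equals }1\mid X=x,\ V_{\mathrm{pa}(\ell)}=b,\ U=u),\qquad u\in c\in\mathcal C_\ell .$$

Thus $k_\ell=1$ means that $\ell$ has no hidden parent. Several hidden variables are covered by taking $U$ to be their vector.

We speak of a *single hidden variable* when each partition is either trivial or separates all values of $U$. In that case $U\to\ell$ if and only if $k_\ell>1$. The transportability, confounding and type 1 selection graphs of [1] are the cases where $U$ points to $\{Y\}$, $\{A,Y\}$ and $\{S,Y\}$.

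Hidden type $u$ has size $\pi(u)\theta_0(u)$ in a stratum, where $\pi$ is a fixed positive probability vector. We allow two cases.

- $\theta_0\equiv1$. This is the exogeneity assumption of [1], and $q$ consists of proportions. We put $k_0=0$.
- $\theta_0$ takes the value $\theta_{0,c}$ on class $c$ of a partition with $k_0\ge1$ classes. These *weight entries* let the size and hidden composition of strata vary.

### 3.2 Category 2: Selection on Observed Variables

The set $\mathrm{pa}(S)$ is unrestricted. Type 2 selection bias in [1] is the case $\mathrm{pa}(S)=\{A,Y\}$. Selection may have observed and hidden parents at once.

### 3.3 Category 3: Misclassification

An unknown set $E\subseteq\{1,\dots,n\}$ of variables is recorded with error. Each $j\in E$ has two *error entries*,

$$\gamma_{j,t}=P(\widetilde V_j=1\mid X=x,\ V_j=t),\qquad t\in\{0,1\}.$$

Errors are nondifferential: given $X$ and $V_j$, the record $\widetilde V_j$ is independent of all other variables and records. For $j\notin E$ we set $\gamma_{j,t}=t$ and do not count these constants as entries.

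Write $\theta_\ell(\cdot\mid w,u)$ and $\gamma_j(\cdot\mid t)$ for the corresponding Bernoulli laws. Then $q(*)=\sum_u\pi(u)\theta_0(u)$, and

$$q(v)=\sum_{u\in\mathcal U}\ \sum_{w\in\{0,1\}^n}\pi(u)\,\theta_0(u)\,\theta_S(1\mid w,u)\prod_{j=1}^n\theta_j(w_j\mid w,u)\,\gamma_j(v_j\mid w_j).\tag{1}$$

We collect all table, weight and error entries in a vector $\theta\in\mathbb R^d$, indexed by $r$. Only $\theta$ changes across strata. Our target is the *structure* $(G,E,(k_\ell)_\ell)$.

## 4 Uncovering the Graph via Extreme Strata

### 4.1 Generative Model in Observational Data

Fix a known $\varepsilon\in(0,1/2)$ and let $\kappa=(1-\varepsilon)/\varepsilon$.

**Assumption 1** (Free variation). The support of $\theta$ lies in a box $B=\prod_r[\theta_r^-,\theta_r^+]$ with $\theta_r^-<\theta_r^+$, and it contains every corner of $B$. The intervals lie in $[\varepsilon,1-\varepsilon]$ for table entries, in $[\varepsilon,1]$ for weight entries, and in $(0,1)$ for error entries.

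**Assumption 2** (Moderate misclassification). Each $j\in E$ has a parent or a child in $G$. Throughout $B$, its error rates $\gamma_{j,0}$ and $1-\gamma_{j,1}$ are less than
$$\eta_j=\frac1{2+\kappa^{\max\{1,\deg(j)\}}}.$$

**Assumption 3** (Density at the corners). Near each corner of $B$, the law of $\theta$ has a density on $B$ that is continuous and positive at that corner.

**Mechanisms may be dependent, and biases may be systematic.** The intervals are unknown and may differ between entries. A hidden type can therefore have higher risk in every stratum, and patients with events can be under-selected in every stratum. Away from the corners, the law of $\theta$ is unrestricted.

**Relation to the model of [1].** Their Algorithm 1 draws entries independently and uniformly from $[0.1,p]\cup[1-p,0.9]$. With an exogenous $U$, this satisfies all three assumptions with $\varepsilon=0.1$ and $E=\emptyset$. We require the selection table to vary like the other tables. This excludes the constant table used in their simulations of type 2 selection.

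### 4.2 Extreme Strata Hold Mechanisms Fixed

Say that a coordinate of $q$ *uses* an entry if it depends on that entry.

**Lemma 1** (Sign pattern). *Under Assumptions 1 and 2, each derivative $\partial_rq(v)$ or $\partial_rq(*)$ is either zero throughout $B$ or has one strict sign throughout $B$, as follows.*

| Entry | Used by | Sign |
|---|---|---|
| $\theta_{0,c}$ | all cells and $*$ | $+$ |
| $\theta_{S,b,c}$ | cells that agree with $b$ on $\mathrm{pa}(S)\setminus E$ | $+$ |
| $\theta_{j,b,c}$ | cells that agree with $b$ on $\mathrm{pa}(j)\setminus E$ | $2v_j-1$ |
| $\gamma_{j,t}$ | all cells | $2v_j-1$ |

The signs do not depend on the hidden class $c$. Maximizing one cell therefore fixes every entry that it uses, in all hidden classes at once. Averaging over $U$ cannot cancel anything.

### 4.3 Trade-offs Between Cells Reveal the Edges

Two cells that differ only in $V_j$ compete, because raising the probability of $V_j=1$ helps one and hurts the other. Suppose that we first maximize a third cell with a different value of $V_i$. If $i$ is not a parent of $j$, this fixes the entries over which the two cells compete. If $i$ is a parent, it fixes different entries of $j$, and the competition remains.

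Let $M(F)$ be the maximum of a linear function $F$ over the support of $q$. Let $q[T]$ be the coordinate of the cell whose zeros are exactly the set $T$. We abbreviate $q[i]=q[\{i\}]$ and $q[{>}z]=q[\{z+1,\dots,n\}]$.

**Definition 1** (Trade-off signals). Put $\Lambda=3\kappa^{n+1}$ and
$$\mathcal D(F_0;F_1,F_2)=M(F_0+F_1)+M(F_0+F_2)-M(F_0+F_1+F_2)-M(F_0).$$
For distinct $i,j\in\{1,\dots,n\}$, define
$$D(i,j)=\mathcal D\big((\Lambda^2+\Lambda)q[i];\ q[\emptyset],\ q[j]\big).$$
Next, number the variables in a topological order of the edges with $D(i,j)>0$. For $i=n,\dots,1$, let $z$ be the largest index above $i$ with $D(z,S)>0$, or $z=i$ if there is none. Define
$$D(i,S)=\mathcal D\big(\Lambda^2q[i]+\Lambda q[z];\ q[\emptyset],\ -q[{>}z]\big).$$

**Theorem 1.** *Suppose that Assumption 1 holds and $E=\emptyset$. Let $\omega$ be the shortest interval length among the table entries. For every variable $i$ and every other node $\ell$ of $G$, including $S$,*
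$$D(i,\ell)=0\ \text{ if } i\notin\mathrm{pa}(\ell),\qquad D(i,\ell)\ge\varepsilon^{n+1}\omega\ \text{ if } i\in\mathrm{pa}(\ell).$$
*In particular, the support of $q$ identifies $G$, whatever $\mathcal U$, $\pi$ and the partitions are.*

There are $n^2$ signals, and each involves at most four cells. The theorem applies even if all variables share a hidden cause and all of them affect selection. A single distribution then generally has no conditional independences to test.

### 4.4 Analyzing Hidden Causes and Misclassification

The support alone need not reveal a hidden cause. The way probability thins out near an extreme point carries more information. Fix an order of the coordinates of $q$. Let $\theta^*$ be the corner at which each entry takes the endpoint favored by the first coordinate that uses it. We call $J_r=\partial_rq(\theta^*)$ the *column* of entry $r$.

**Lemma 2** (Recovering the columns). *Under Assumptions 1–3, the law of $q$ identifies $d$ and the unordered list of lines spanned by $J_1,\dots,J_d$, with multiplicities.*

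A column is the observable response to changing one probability while all others stay fixed. Lemma 2 recovers the directions of these responses even when they outnumber the coordinates of $q$. Our main result is that they can always be decoded.

**Theorem 2.** *Under Assumptions 1–3, the law of $q$ identifies the graph $G$, the set $E$ of misclassified variables, and every $k_\ell$. In models with a single hidden variable, it therefore identifies all edges out of $U$, and also $|\mathcal U|$ if $U$ has a child.*

The decoding has three steps. The sign pattern of a column tells which node it belongs to. The way it splits between $v_i=0$ and $v_i=1$ tells whether $i$ is a parent of that node, and whether that parent is recorded correctly. Counting the columns of each node gives the rest.

The next result shows what our assumptions contribute and where identification stops.

**Proposition 1.** *For $V=(A,Y)$ and $E=\emptyset$, each of the following pairs can give the same law of $q$.*

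1. *The graphs $A\to Y$ and $Y\to A$, if Assumption 1 is relaxed to $\varepsilon=0$.*
2. *A model with a hidden confounder and a model with no hidden variable, under Assumption 1 alone.*
3. *A model in which $A$ and $Y$ share a binary hidden parent and a model in which they have two independent binary hidden parents, under Assumptions 1–3.*

With several hidden variables, Theorem 2 thus certifies which nodes are free of hidden parents. It cannot in general tell which of the remaining nodes share one.

### 4.5 Removing Collider Bias

Let $P^\circ$ be the distribution of $V$ in a stratum before selection. In general it cannot be recovered from one selected distribution when the outcome affects selection [6]. Its law across strata can be recovered if the selection table varies independently.

**Theorem 3.** *Suppose that Assumption 1 holds, $E=\emptyset$ and $k_S=1$. Suppose that the selection table is independent of the other entries, and that near its upper corner $h=(h_b)_b$ it has a density that is continuous and positive at $h$. Then $h$ and the law of $(P^\circ,q(*))$ are identified. Explicitly, put*
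$$\widehat P(v)=\frac{q(v)}{q(*)\,h_{v_{\mathrm{pa}(S)}}},\qquad W_t=e^{-t(1-\sum_v\widehat P(v))}\prod_b\widehat P(V_{\mathrm{pa}(S)}=b).$$
*For every function $\psi$ that is continuous on the positive orthant,*
$$\mathbb E\,\psi(P^\circ,q(*))=\lim_{t\to\infty}\frac{\mathbb E[W_t\,\psi(\widehat P,q(*))]}{\mathbb E\,W_t}.$$

If a treatment has no hidden parent, its effects in each stratum follow from $P^\circ$ by adjusting for its parents. Theorem 3 then identifies the distribution of these effects and their population average.

### 4.6 A Uniformly Consistent Estimator

In practice we see patients rather than $q$. Suppose that $N$ strata are drawn independently, and that each contains a Poisson number of patients with mean $m\,q(*)$, for a known $m>0$.

For fixed $n$, $\varepsilon$ and $L$, let $\mathcal M_L$ consist of the models that satisfy Assumptions 1–3 with the following margins.

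- $|\mathcal U|\le L$, and every $\pi(u)$ and every interval length is at least $1/L$.
- The error rates of each $j\in E$ lie in $[1/L,\ \eta_j-1/L]$.
- For each corner, on the part of $B$ at sup-distance less than $1/(2L)$ from it, $\theta$ has an $L$-Lipschitz density with values in $[1/L,L]$.

**Theorem 4.** *For all $n,\varepsilon,L$ and $m>0$, there are constants $C,c>0$ and an estimator that returns the correct structure with probability at least $1-Ce^{-cN}$ under every model in $\mathcal M_L$.*

The strata may stay small, so no nuisance function has to be estimated consistently. The constants come from a compactness argument and are not explicit.

## 5 A Worked Example

Consider the setting of [1], with $V=(A,Y)$, $A\to Y$, an exogenous $U$, and every table entry ranging over $[0.1,0.9]$.

**Observed edges** Without misclassification, formula (3) in the appendix gives $D(A,Y)=0.072$ and $D(Y,A)=0$. It gives $D(Y,S)=0.072$ if $Y\to S$ and $D(A,S)=0.008$ if $A\to S$, and zero otherwise. These values do not depend on where $U$ points. Type 2 selection is thus detected in the presence of any Category 1 bias.

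**Hidden causes and misclassification** Table 1 lists the number of columns that belong to each node.

*Table 1: Column counts when $U$ has $k\ge2$ values.*

| Mechanism | $A$ | $Y$ | $S$ |
|---|---|---|---|
| No bias | 1 | 2 | 1 |
| Hidden cause of $Y$ only (transportability graph) | 1 | $2k$ | 1 |
| Confounding | $k$ | $2k$ | 1 |
| Selection type 1 | 1 | $2k$ | $k$ |
| Selection type 2 | 1 | 2 | 4 |
| Misclassified treatment | 3 | 2 | 1 |
| Misclassified outcome | 1 | 4 | 1 |

For $k=2$, the second and last rows have the same counts. Their columns differ: an error entry of $Y$ affects both treatment arms, whereas a table entry affects one.

**Combinations** Each of the edges $U\to A$, $U\to Y$, $U\to S$, $A\to S$ and $Y\to S$ may be present or absent, and each of $A$ and $Y$ may be misclassified. Theorem 2 distinguishes all $2^7=128$ possibilities. It allows error rates below $1/11$, except that a treatment which also affects selection needs error rates below $1/83$. Whether $U$ is distributed differently in some trial population is not a property of the OS, and we make no claim about it.

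## 6 Conclusion

For binary variables whose conditional probabilities vary freely within positive bounds, an OS contains enough information to recover its causal graph. The observed edges are determined by the range of the nuisance functions when variables are recorded correctly. Under a density condition, hidden parents and moderate nondifferential misclassification are determined as well. Neither an RCT nor independence of the mechanisms is needed.

These results concern identification, and we have not run experiments. Strata near a corner can be exponentially rare in the number of entries, so the required samples may be very large. Assumption 1 excludes entries that are tied together or constant across strata. The detection of hidden parents relies on Assumption 3: a density that vanishes at an endpoint can imitate an average over hidden classes. Hidden mediators, differential misclassification and efficient estimation remain open.

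## A Appendix

### A.1 Proofs

By (1), $q$ is affine in each entry separately. Every value of $q$ on $B$ is therefore a convex combination of its values at the corners. Under Assumption 1, $M(F)$ equals the maximum of $F$ over all of $B$.

#### A.1.1 Useful Lemmas

**Lemma A.1.** *Suppose that Assumption 1 holds and $E=\emptyset$. Let $F_0=\Lambda^2q(v)+\Lambda q(v')$, where $v'=v$ is allowed. Let each of $F_1,F_2$ be plus or minus a cell coordinate. Call an entry free if neither $v$ nor $v'$ uses it. Call it contested if it is free and $F_1,F_2$ are strictly monotone in it in opposite directions.*

1. *If no entry is contested, then $\mathcal D(F_0;F_1,F_2)=0$.*
2. *If the contested entries are exactly $\{\theta_{\ell,b,c}:c\in\mathcal C_\ell\}$ for one pair $(\ell,b)$, then $\mathcal D(F_0;F_1,F_2)\ge\varepsilon^{n+1}\omega$.*

*Proof.* Suppose that a cell uses a table entry of class $c$. The absolute derivative of that cell is a sum over $u\in c$ of $\pi(u)\theta_0(u)$ times $n$ factors in $[\varepsilon,1-\varepsilon]$. Hence
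$$|\partial_rq(\text{cell})|\ge\pi(c)\,\varepsilon^{n+1}.\tag{2}$$
For a weight entry, it is a sum of $\pi(u)$ times $n+1$ such factors. In both cases, at any point of $B$, the absolute derivatives of two cells that use the same entry differ by a factor of at most $\kappa^{n+1}$.

We have $\Lambda^2>(\Lambda+2)\kappa^{n+1}$ and $\Lambda>2\kappa^{n+1}$. Consider an entry that is not free. The derivatives of $F_0$, $F_0+F_1$, $F_0+F_2$ and $F_0+F_1+F_2$ in that entry all have the sign given by the first of $v,v'$ that uses it. All four maxima are therefore attained on the face of $B$ where each such entry is at the corresponding endpoint. On this face $F_0$ is constant, so
$$\mathcal D=\max F_1+\max F_2-\max(F_1+F_2),$$
with maxima over the free entries.

By Lemma 1, each free, uncontested entry has an endpoint that is optimal for both $F_1$ and $F_2$, whatever the other entries are. Fix it there. This proves part 1.

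In part 2, no term of (1) contains two of the remaining entries. Thus $F_1$ and $F_2$ are affine in them, with slopes $s_{1,c}$ and $s_{2,c}$ of opposite signs. It follows that
$$\mathcal D=\sum_{c\in\mathcal C_\ell}\min\{|s_{1,c}|,|s_{2,c}|\}\,(\theta^+_{\ell,b,c}-\theta^-_{\ell,b,c}).\tag{3}$$
Now apply (2) and $\sum_c\pi(c)=1$. ∎

The next lemma is Laplace's method at a corner.

**Lemma A.2.** *Let $\xi$ be a random vector in a box in $\mathbb R^d$. Suppose that near a corner $\xi^*$ it has a density that is continuous at $\xi^*$, with value $\rho>0$. Let $H$ be continuously differentiable with $H(\xi^*)=0$. Suppose that, throughout the box, $H$ increases at rate at least $\beta>0$ as any coordinate moves away from $\xi^*$. Then, for continuous $\psi$,*
$$\lim_{t\to\infty}t^d\,\mathbb E\big[\psi(\xi)e^{-tH(\xi)}\big]=\frac{\rho\,\psi(\xi^*)}{\prod_r|\partial_rH(\xi^*)|}.$$
*The expression under the limit is bounded in terms of $\beta$, $\sup|\psi|$ and the law of $\xi$ alone.*

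*Proof.* We have $H(\xi)\ge\beta\|\xi-\xi^*\|_1$. Choose $\delta>0$ so that the density exists and is at most $2\rho$ when $\|\xi-\xi^*\|_1<\delta$. The rest of the box contributes at most $\sup|\psi|\,t^de^{-t\beta\delta}$.

Near the corner, substitute $y_r=t|\xi_r-\xi_r^*|$. The integrand is bounded by $2\rho\sup|\psi|\,e^{-\beta\|y\|_1}$. It converges pointwise to $\rho\,\psi(\xi^*)\exp(-\sum_r|\partial_rH(\xi^*)|\,y_r)$. Dominated convergence gives the limit, and the two bounds give the last claim. ∎

#### A.1.2 Proofs of the Results in Sections 4.2 and 4.3

*Proof of Lemma 1.* A term of (1) is positive exactly when $w$ agrees with $v$ outside $E$. Consider a weight entry, an entry of $S$, an error entry, or a table entry of some $j\notin E$. In each case, all nonzero terms of the derivative have the stated sign, and such a term exists exactly for the stated cells. The coordinate $q(*)$ uses only weight entries.

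It remains to treat $\theta_{j,b,c}$ with $j\in E$. Here
$$\partial_rq(v)=\gamma_j(v_j\mid1)\,K_1-\gamma_j(v_j\mid0)\,K_0.\tag{4}$$
The quantity $K_t$ is the sum of the terms of (1) with $u\in c$, $w_{\mathrm{pa}(j)}=b$ and $w_j=t$, after removing the factors $\theta_j$ and $\gamma_j$. It does not depend on $v_j$. Both $K_0$ and $K_1$ are positive if $v$ agrees with $b$ on $\mathrm{pa}(j)\setminus E$, and both vanish otherwise.

Flipping $w_j$ pairs the terms of $K_0$ with those of $K_1$ and changes only the factors of the children of $j$. Hence $K_0$ and $K_1$ differ by a factor of at most $\kappa^{\deg(j)}$. By Assumption 2,
$$\frac{\gamma_j(v_j\mid v_j)}{\gamma_j(v_j\mid1-v_j)}>\frac{1-\eta_j}{\eta_j}>\kappa^{\deg(j)}.$$
The term with $t=v_j$ therefore dominates in (4), which gives the sign $2v_j-1$. ∎

*Proof of Theorem 1 for edges among the variables.* By Lemma 1, the entries in which $q[\emptyset]$ and $q[j]$ move in opposite directions are exactly $\theta_{j,\mathbf 1,c}$ for $c\in\mathcal C_j$. Here $\mathbf 1$ is the all-ones parent configuration. The coordinate $q[i]$ uses these entries if and only if $i\notin\mathrm{pa}(j)$. They are therefore all contested if $i\in\mathrm{pa}(j)$, and nothing is contested otherwise. Lemma A.1 gives the claim. In particular, the topological order in Definition 1 exists. ∎

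*Proof of Theorem 1 for edges into $S$.* We use downward induction on $i$. By the induction hypothesis, $S$ has no parent above $z$, and either $z=i$ or $z\in\mathrm{pa}(S)$.

A contested entry is used by $q[\emptyset]$ and by neither $q[i]$ nor $q[z]$. It must therefore be a table entry $\theta_{\ell,\mathbf 1,c}$ with $i,z\in\mathrm{pa}(\ell)$.

If $\ell\ne S$, then $\ell>z$. Such an entry increases $q[\emptyset]$, and it either increases $-q[{>}z]$ or leaves it unchanged. It is not contested.

The entries $\theta_{S,\mathbf 1,c}$ increase $q[\emptyset]$. They decrease $-q[{>}z]$, because $S$ has no parent above $z$. They are free if and only if $i,z\in\mathrm{pa}(S)$, which is equivalent to $i\in\mathrm{pa}(S)$. Lemma A.1 completes the induction. ∎

#### A.1.3 Proofs of the Results in Section 4.4

*Proof of Lemma 2.* Take two models with the same law of $q$. Number the coordinates of $q$ in the fixed order. For $R\ge2$, let $\mathcal L$ be the open cone of positive vectors $\lambda$ with $\lambda_a>R\lambda_{a+1}$ for all consecutive coordinates.

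By Lemma 1 and compactness, the nonzero derivatives of $q$ are bounded above and away from zero in absolute value. Every entry is used by some coordinate. For large $R$ and all $\lambda\in\mathcal L$, the derivative $\partial_r\langle\lambda,q\rangle$ therefore has, throughout the box, the strict sign given by the first coordinate that uses $r$. Choose $R$ large enough for both models. In each model, $\langle\lambda,q\rangle$ is then maximized at its corner $\theta^*$.

Apply Lemma A.2 to $H=M(\langle\lambda,q\rangle)-\langle\lambda,q\rangle$. This gives
$$\lim_{t\to\infty}t^d\,\mathbb E\,e^{-tH}=\frac{\rho}{\prod_{r=1}^d|\langle\lambda,J_r\rangle|}\in(0,\infty),$$
where $\rho$ is the density at $\theta^*$.

The expectation depends only on the law of $q$, so the two models have the same $d$. The signs of $\langle\lambda,J_r\rangle$ are constant on $\mathcal L$. The two polynomials $\prod_r\langle\lambda,J_r\rangle$ are thus proportional on an open set, and hence everywhere. By unique factorization, their linear factors agree up to order and scale. ∎

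*Proof of Theorem 2.* We recover the structure from the columns, using only properties that do not change when a column is multiplied by a nonzero number. All entries are evaluated at $\theta^*$.

**Step 1: Assign each column to a node.** By Lemma 1, the columns of weight entries are exactly those with $J(*)\ne0$. Their number is $k_0$, and we set them aside.

Every other column is supported on a subcube of cells. If it belongs to $S$, its sign is constant there. If it comes from a table or error entry of $j$, then $v_j$ is unconstrained on the subcube and the sign is $\pm(2v_j-1)$. These patterns are mutually exclusive, so they determine the node. If $n_\ell$ is the number of columns of node $\ell$, then
$$n_\ell=k_\ell\,2^{|\mathrm{pa}(\ell)|}+2\cdot\mathbb 1\{\ell\in E\}.\tag{5}$$

**Step 2: Compute how columns split along a variable.** Fix a variable $i$ and a column $J=J_r$ of a node $\ell\ne i$. Consider two cells $v^0,v^1$ that differ only at $i$, with $v^t_i=t$, and at which $J$ is not zero at both. The two values do not have opposite signs, so we can define their *share*
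$$\frac{J(v^1)}{J(v^0)+J(v^1)}\in[0,1].$$
Let $\phi_i(J)$ be the smallest share over all such pairs.

Let $J'$ be the derivative in the same entry when $V_i$ is recorded correctly and everything else is unchanged. Lemma 1 applies to $J'$, with $E\setminus\{i\}$ in place of $E$. By (1),
$$J(v^1)=\gamma_{i,0}J'(v^0)+\gamma_{i,1}J'(v^1),\qquad J(v^0)+J(v^1)=J'(v^0)+J'(v^1).$$
If $\tau$ is the share of $J'$ on the pair, the share of $J$ is therefore
$$\gamma_{i,0}+(\gamma_{i,1}-\gamma_{i,0})\,\tau.\tag{6}$$

If $r$ is a table entry $\theta_{\ell,b,c}$ with $i\in\mathrm{pa}(\ell)$, then $\tau=b_i$ on every pair. Otherwise the support of $J'$ does not constrain $v_i$, so $0<\tau<1$. Since $\gamma_{i,1}>\gamma_{i,0}$, we conclude that
$$\phi_i(J)\le\gamma_{i,1},\ \text{ with equality exactly for entries }\theta_{\ell,b,c}\text{ with }i\in\mathrm{pa}(\ell),\ b_i=1.\tag{7}$$

**Step 3: Bound the shares when $i$ has no children.** We claim that, in this case, every column considered in Step 2 has a pair with $\tau\le1-\varepsilon$. Note that $v_i$ enters each term of $J'$ only through the factor $\theta_i(v_i\mid w,u)$.

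Unless $r$ is a table entry of a misclassified variable, the terms of $J'$ on a pair all have the same sign. Then $\tau$ is a weighted average of table entries of $i$, and the claim holds.

Suppose instead that $r$ is a table entry of some $\ell\in E$. Fix the coordinates other than $i$ and $\ell$ within the support of $J'$, and apply (4) to $J'$. For $t\in\{0,1\}$, put
$$\bar K_t=K_t(v^0)+K_t(v^1),\qquad \vartheta_t=K_t(v^1)/\bar K_t.$$
These quantities do not depend on $v_\ell$, and each $\vartheta_t$ is a weighted average of table entries of $i$. Choose $t$ with $\vartheta_t\le\vartheta_{1-t}$, and take the pair with $v_\ell=t$. Let $a=\gamma_\ell(t\mid t)\bar K_t$ and $a'=\gamma_\ell(t\mid1-t)\bar K_{1-t}$. Lemma 1 gives $a>a'$. Hence
$$\tau=\frac{a\vartheta_t-a'\vartheta_{1-t}}{a-a'}\le\vartheta_t\le1-\varepsilon,$$
which proves the claim.

Assumption 2 implies that all error rates are less than $1/(2+\kappa)=\varepsilon/(1+\varepsilon)$. By (6), if $i$ has no children, then
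$$\phi_i(J)\le1-\varepsilon+\varepsilon\gamma_{i,0}<\frac1{1+\varepsilon}.\tag{8}$$

**Step 4: Recover $G$.** Let $\phi_i^*$ be the maximum of $\phi_i(J)$ over the columns of nodes other than $i$. If $i$ has a child, (7) gives $\phi_i^*=\gamma_{i,1}>1/(1+\varepsilon)$. If it has none, (8) gives $\phi_i^*<1/(1+\varepsilon)$. We can therefore tell whether $i$ has children. If it does, (7) shows that they are exactly the nodes with a column attaining $\phi_i^*$.

**Step 5: Recover $E$ and the class counts.** There are three cases.

- If $i$ has a child, then $i\in E$ exactly when $\phi_i^*<1$.
- Suppose that $i$ has no child but has a parent $j$. By (7), exactly half of the table columns of $i$ attain $\phi_j^*$, and no error column does. Thus $i\in E$ exactly when $n_i$ exceeds twice the number of its columns that attain $\phi_j^*$.
- If $i$ has neither a parent nor a child, then $i\notin E$ by Assumption 2.

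With $G$ and $E$ known, (5) gives every $k_\ell$. ∎

*Proof of Proposition 1.* In all three parts, take $k_0=0$. Let $S$ have no parents, with its entry uniform on $I=[0.1,0.9]$ and independent of the others. It suffices to match the law of
$$(e,f_0,f_1),\qquad e=P(A=1\mid X),\quad f_a=P(Y=1\mid X,A=a).$$

*Part 1.* This example is classical; see [7]. Let $e\sim\mathrm{Beta}(2,2)$, and let $f_0,f_1$ be uniform on $[0,1]$, all independent. The joint table of $(A,Y)$ is then $\mathrm{Dirichlet}(1,1,1,1)$. This law is unchanged when $A$ and $Y$ are exchanged.

*Part 2.* Let $A\to Y$, and let $U$ be a fair bit that points to both. Draw all entries independently and uniformly from $I$. Each of $e,f_0,f_1$ is a weighted average of entries, so it lies in $I$. Entries that are equal across the two values of $U$ give every corner of $I^3$. We can therefore use $(e,f_0,f_1)$ as the entries of a model with no hidden variable that satisfies Assumption 1.

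*Part 3.* The first model is the confounded model of Part 2. In the second, let $A$ and $Y$ respond to two independent fair bits, and start with independent uniform entries. In the second model, $e,f_0,f_1$ are independent with triangular densities.

In the first model, $e$ has the same triangular law. Given the entries of $A$, the variables $f_0$ and $f_1$ are independent. Each $f_a$ is an average of two independent uniform entries with weights $\alpha_a$ and $1-\alpha_a$, where $\alpha_a=P(U=1\mid X,A=a)\in I$.

Let $\varrho(\alpha,f)$ be the density of such an average divided by the triangular density. If $s$ is the distance from $f$ to the nearer end of $I$, divided by $0.8$, then
$$\varrho(\alpha,f)=\min\Big\{\frac1{4\alpha(1-\alpha)},\ \frac1{4s\max\{\alpha,1-\alpha\}}\Big\}.$$
This is continuous and positive on $I\times I$. The density ratio of the two laws of $(e,f_0,f_1)$ is
$$\mathbb E\big[\varrho(\alpha_0,f_0)\,\varrho(\alpha_1,f_1)\mid e\big],$$
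where the expectation is over the entries of $A$. Given $e$, these entries are uniform on a segment that varies continuously with $e$. The ratio is thus continuous and positive on $I^3$.

Multiply the density of the entries in the second model by this ratio. The resulting model satisfies Assumptions 1–3 and has the same law of $q$ as the first. ∎

#### A.1.4 Proof of the Result in Section 4.5

*Proof of Theorem 3.* Theorem 1 identifies $\mathrm{pa}(S)$. Write $s_b$ for the selection entries, and write $s(v)$ and $h(v)$ for the values of $s$ and $h$ at $b=v_{\mathrm{pa}(S)}$. The vector of proportions $p(v)=q(v)/q(*)$ satisfies $p(v)=s(v)P^\circ(v)$.

**Identifying $h$.** Let $\mathcal K$ be the convex hull of the support of $p$. Every value of $q$ is a convex combination of corner values. After dividing by $q(*)$, the same holds for $p$, with different coefficients. Hence $\mathcal K$ is the convex hull of $p(B)$.

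Every point of $\mathcal K$ satisfies $\sum_vp(v)/h(v)\le1$. A point with equality is maximal in $\mathcal K$ for the coordinatewise order. A point with strict inequality is not maximal: write it as a convex combination of points of $p(B)$, and raise $s$ to $h$ in each of them. The maximal points are thus exactly those with equality. They include every vector $(h(v)P^\circ(v))_v$ with entries in $B$.

These vectors span $\mathbb R^{2^n}$. Indeed, fix the weights. A linear function of $P^\circ$ that vanishes on $B$ is a polynomial in the table entries that vanishes identically. It then vanishes for deterministic tables, which produce every point mass.

It follows that $(1/h(v))_v$ is the only vector whose inner product with every maximal point of $\mathcal K$ is one. This identifies $h$.

**Identifying the law.** Put $P^\circ_b=P^\circ(V_{\mathrm{pa}(S)}=b)$, which is at least $\varepsilon^n$. Then
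$$1-\sum_v\widehat P(v)=\sum_b\frac{P_b^\circ}{h_b}\,(h_b-s_b),$$
and $\widehat P=P^\circ$ when $s=h$.

Condition on the entries outside the selection table. By independence, this does not change the law of $s$. Let $\rho$ be its density at $h$, and let $d_S=2^{|\mathrm{pa}(S)|}$. By Lemma A.2, the conditional expectation of $t^{d_S}W_t\,\psi(\widehat P,q(*))$ converges to
$$\rho\,\psi(P^\circ,q(*))\prod_bP_b^\circ\ \prod_b\frac{h_b}{P_b^\circ}=\Big(\rho\prod_bh_b\Big)\,\psi(P^\circ,q(*)).$$

The arguments of $\psi$ stay in a compact subset of the positive orthant, and we can take $\beta=\varepsilon^n$ in Lemma A.2. The convergence is therefore bounded. Take expectations and divide by the case $\psi\equiv1$. ∎

#### A.1.5 Proof of the Result in Section 4.6

*Proof of Theorem 4.* Record, for each stratum, the number of selected patients in each cell and the number of unselected patients. Given $\theta$, these counts are independent Poisson variables with means $mq(v)$ and $m(q(*)-\sum_vq(v))$. Their joint factorial moments are the joint moments of these means. Since $q$ is bounded, the law of the counts determines the law of $q$. By Theorem 2, it determines the structure.

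**Compactness.** We show that, for each structure, the count laws arising from $\mathcal M_L$ form a compact set in total variation. Take a sequence of models with that structure. Along a subsequence, the following hold.

- The set $\mathcal U$ and the partitions are constant, after relabeling.
- The vector $\pi$ and the endpoints converge.
- The law of $\theta$ converges weakly.
- The corner densities, translated to a common cube, converge uniformly, by the Arzelà–Ascoli theorem.

The limiting law is supported in the limiting box. Testing it against continuous functions with compact support in the open sup-ball of radius $1/(2L)$ about a corner shows that it has the limiting density there. The limit is thus a model in $\mathcal M_L$ with the same structure. The probability of each count vector converges, so the count laws converge in total variation by Scheffé's lemma.

**Separation.** There are finitely many structures, and their sets of count laws are compact and disjoint. They are therefore a positive distance apart. The Poisson means are bounded, so the count laws are uniformly tight. Hence there are a finite set $\mathcal F$ of count vectors and a number $\delta>0$ with the following property: two laws with different structures differ by at least $\delta$ in the probability of some element of $\mathcal F$.

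**Estimation.** Return the structure whose set of laws is nearest to the empirical frequencies in the maximum norm on $\mathcal F$. This is correct whenever every frequency is at distance less than $\delta/2$ from its mean. By Hoeffding's inequality, the error probability is at most $2|\mathcal F|e^{-N\delta^2/2}$. ∎

## B Related Work

### B.1 Diagnosing Bias Mechanisms

The question, the taxonomy and the model with separately varying, bounded entries come from [1]. Their signals are covariances, which are much easier to estimate than our extremes. Our results apply to arbitrary graphs and combinations of mechanisms, and they need no RCT.

### B.2 Causal Structure Learning

Zhang [2] describes what conditional independences reveal under hidden confounding and selection. Carey et al. [8] study which such structures can be distinguished when interventions are available. Guo et al. [3] identify graphs without hidden variables from independently drawn mechanisms. Karlsson and Krijthe [4] detect hidden confounding under independence and faithfulness. Nanavati et al. [5] use dependent mechanism shifts to find the nodes affected by confounding or selection. Structure learning under measurement error has been studied for linear non-Gaussian models [9].

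Our assumptions are not nested with those of [3–5]. We allow mechanisms to be dependent, but we require entries within one table to vary separately. We are not aware of an earlier exact identification result for unrestricted binary tables that allows hidden confounding, selection and misclassification together.

### B.3 Identification from Supports and Boundaries

Networks whose entries range over separate intervals are a standard kind of credal network [10]. The shape of a support has been used to separate bounded sources [11], to learn causal representations [12], and to identify max-linear networks [13]. The corner term in Lemma A.2 also appears in the reconstruction of polytopes from their moments [14]. Theorem 3 is related to identification at infinity in selection models [15, 16]. Those arguments use subpopulations that are selected with probability near one. Here the selection probabilities stay below unknown bounds, which are themselves identified.
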